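\documentclass[10pt,a4paper]{article}
\usepackage{geometry}
\usepackage[ruled]{algorithm}
\usepackage{algpseudocode}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{booktabs}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}

\newcommand{\cC}{\mathcal C}
\newcommand{\cI}{\mathcal I}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\cost}{\mathrm{cost}}
\newcommand{\Sin}{\texttt{Sincronia}}

\begin{document}

\title{Tight bounds for priority orders computed from means and variances in stochastic coflow scheduling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how well a fixed priority order can schedule coflows when it is computed from the means and variances of the flow sizes. All coflows are present at time $0$ on a switch with $L$ ports, flow sizes are independent, and the cost is the expected weighted sum of completion times. We assume that the standard deviations of the processing times are at most a constant times the smallest nonzero mean. The benchmark is the best order-based policy, which completes the flows of each port in a fixed order and knows the distributions. Brun and Prabhu showed that \Sin{}, run on expected sizes, has approximation ratio $O(\sqrt L)$. We prove that this is tight for \Sin{}, but that the best possible ratio is $\Theta(L^{2/7})$. The upper bound is attained by a polynomial-time algorithm that uses means only. The lower bound holds for every rule that sees means and variances, even a randomized one with unlimited computing time. The optimal ratio becomes $\Theta(L^{1/4})$ if every coflow uses every port, and $\Theta(L^{1/3})$ if the benchmark is the clairvoyant optimum.
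\end{abstract}

\section{Introduction}
\label{sec:intro}

A communication stage of a data-parallel application ends when the last of its transfers does. Chowdhury and Stoica~\cite{CS12} called such a group of transfers a coflow. When flow sizes are known, \Sin{}~\cite{Sin18} approximates the minimum weighted sum of coflow completion times within a factor $4$, and smaller constants have since been obtained by iterated rounding~\cite{RS25,Che26}. The practical appeal of \Sin{} is that it outputs only a priority order, which the transport layer can enforce.

Flow sizes are often unknown. If nothing is known about them and each coflow has at most $q$ flows, the competitive ratio $O(q)$ of~\cite{BNV20} was improved to $O(\log q)$ by Lindermayr, Liu and Megow~\cite{LLM25}. These algorithms share each port among many flows and keep adjusting the rates, so they do not produce a priority order. For random sizes, Mao, Aggarwal and Chiang~\cite{MAC18} studied the non-preemptive problem.

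The work closest to ours is that of Brun and Prabhu~\cite{BP25}, who run \Sin{} on expected sizes. On a switch with $L$ ports, they bound its ratio to the best order-based policy by
\begin{equation}
4\left(1+\sqrt L\,\sigma_{max}/\mu_{min}\right),
\label{eq:BP}
\end{equation}
where $\sigma_{max}$ is the largest standard deviation of a processing time and $\mu_{min}$ is the smallest nonzero mean. They also show that an expected maximum appearing in their analysis can grow almost as fast as $\sqrt L$. This does not bound the approximation ratio from below, since the optimal policy suffers from large flows too. It was therefore open whether \Sin{} really loses a factor $\sqrt L$, and whether another order computed from the same statistics can do better. Brun and Prabhu also ask for the ratio against a class of policies that contains round-robin, which outperforms their order on a Facebook trace.

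Lower bounds for simple policies are known in stochastic parallel-machine scheduling, for fixed assignments~\cite{SSU16} and for index policies~\cite{EFMM19}. Like these works, we use two-point distributions. Their bounds grow with the coefficient of variation, whereas ours hold when it is at most $1$ and grow with the number of ports. We know of no earlier improvement of \eqref{eq:BP}, and of no lower bound growing with $L$ for orders computed from moments.

\subsection{Contributions}

Call a rule \emph{moment-based} if it chooses a priority order knowing the whole instance except that, of each flow-size distribution, it sees only the mean and the variance. Table~\ref{tab:results} gives the worst-case ratios that we prove.

\begin{table}[h]
\centering
\begin{tabular}{llccc}
\toprule
Instances & Benchmark & \Sin{} & Best moment-based rule & Theorems\\
\midrule
all & order-based & $\Theta(L^{1/2})$ & $\Theta(L^{2/7})$ & \ref{thm:upper}, \ref{thm:lower}, \ref{thm:sin}\\
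dense & order-based & $\Theta(L^{1/4})$ & $\Theta(L^{1/4})$ & \ref{thm:dense}\\
all & clairvoyant & $\Theta(L^{1/2})$ & $\Theta(L^{1/3})$ & \ref{thm:sin}, \ref{thm:all}\\
\bottomrule
\end{tabular}
\caption{Ratios for independent flow sizes, no release dates and $\sigma_{max}/\mu_{min}\le\kappa$, with $\kappa>0$ fixed. An instance is dense if every coflow uses every port.}
\label{tab:results}
\end{table}

The main result is the exponent $2/7$. The lower bound mixes coflows of two widths, so that either kind can hide a risk that delays the other. The upper bound keeps the primal-dual loop of \Sin{} and changes only the vector subtracted from the weights, which now depends on how many ports each coflow uses. The last row answers the question of~\cite{BP25} on richer benchmarks. Its lower bound holds already against round-robin, with identically distributed flow sizes.

For $\kappa\le1$, all entries are also tight in $\kappa$: each $L^{\theta}$ may be replaced by $1+(\kappa^2L)^{\theta}$, with absolute constants. The hypothesis on $\sigma_{max}/\mu_{min}$ cannot be weakened to a bound on the coefficients of variation, since no moment-based rule then improves on $\sqrt L$ (Proposition~\ref{prop:cv}).

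\subsection{Organization}

Section~\ref{sec:model} defines the model and the benchmarks, and Section~\ref{sec:alg} describes the algorithm. Section~\ref{sec:bounds} contains the bounds against order-based policies, and Section~\ref{sec:all} those against unrestricted policies. Section~\ref{sec:conclusion} lists open questions. The two longer proofs are in the appendices.

\section{Stochastic coflow scheduling}
\label{sec:model}

We use the big switch model of~\cite{BP25}. Each port is an ingress or an egress port and has a positive capacity. The coflows $\cC=\{1,\dots,n\}$ are present at time $0$. Coflow $k$ has a weight $w_k>0$ and is a nonempty finite set of flows, each joining an ingress port to an egress port. Flow sizes are independent and nonnegative, with positive means and finite variances. A policy assigns rates to flows subject to the port capacities, and preemption is allowed. Its cost is $\sum_k w_k\E[C_k]$, where $C_k$ is the time at which the last flow of $k$ finishes.

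Let $S_k$ be the set of ports used by coflow $k$. The \emph{processing time} $P_{\ell,k}$ is the total size of the flows of $k$ through port $\ell$, divided by the capacity of $\ell$. Write $\mu_{\ell,k}$ and $\sigma_{\ell,k}$ for its mean and standard deviation, and let
\[
\mu_{min}=\min_{k,\ \ell\in S_k}\mu_{\ell,k},\qquad \sigma_{max}=\max_{k,\ell}\sigma_{\ell,k}.
\]
For $L\ge2$ and $\kappa>0$, let $\cI(L,\kappa)$ be the class of instances with at most $L$ ports and $\sigma_{max}\le\kappa\mu_{min}$.\footnote{The text of~\cite{BP25} defines $\mu_{min}$ as we do. The statement of its Theorem~4 takes the minimum over all pairs $(\ell,k)$, which is positive only for dense instances. Theorem~\ref{thm:dense} settles that case.} We choose the time unit so that $\mu_{min}=1$, and we put
\[
K=\kappa\sqrt L .
\]

\paragraph{Benchmarks.}
A policy is \emph{order-based} if, on each port, the flows finish in an order that is fixed in advance. The order may differ between ports. Ranking coflows by their last flow on port $\ell$ gives a total order $\preceq_\ell$ on the coflows that use $\ell$, and in every realization
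\begin{equation}
C_k\ge\sum_{i\preceq_\ell k}P_{\ell,i}\qquad\text{for all }\ell\in S_k .
\label{eq:order}
\end{equation}
This is the only property of order-based policies that our upper bounds use. Let $C^{OPT}$ be the infimum of their costs. Let $C^*\le C^{OPT}$ be the infimum over all policies, including clairvoyant ones, which know the realized sizes.

\paragraph{Priority policies.}
A priority order $\pi$ is executed by the greedy allocation of~\cite{Sin18}. The unfinished flows are scanned by decreasing priority, and each receives the largest rate that its two ports still allow. We write $\cost(\pi)$ for the resulting cost. For $k\in\cC$ and $A\subseteq\cC$, define
\[
U_k(A)=\E\Big[\max_{\ell\in S_k}\sum_{i\in A}P_{\ell,i}\Big].
\]
This quantity is monotone and subadditive in $A$. While a flow of $\pi(u)$ is unfinished, one of its two ports is saturated by the coflows $\pi(1),\dots,\pi(u)$. Hence, as in~\cite{Sin18,BP25},
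\begin{equation}
\E[C_{\pi(u)}]\le 2\,U_{\pi(u)}\big(\{\pi(1),\dots,\pi(u)\}\big).
\label{eq:greedy}
\end{equation}
A moment-based rule may be randomized, in which case its cost is averaged over its random choices. We place no limit on its running time.

\begin{remark}
The greedy allocation can let a flow overtake one that is blocked at its other port, so it is not always order-based in the above sense. As in~\cite{BP25}, we compare it with $C^{OPT}$. Competitors that exploit overtaking are covered by Section~\ref{sec:all}. Overtaking does not occur under any priority order in our lower-bound instances.
\end{remark}

\section{Priority orders from expected processing times}
\label{sec:alg}

\subsection{Load inequalities}

Call a vector $c\in\mathbb R_{>0}^{\cC}$ \emph{admissible} if $\sum_{k:\,c_k\le t}\mu_{\ell,k}\le t$ for every port $\ell$ and every $t>0$. Part (c) of the next lemma is a form of the parallel inequalities~\cite{Q93,MSU99,BP25}.

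\begin{lemma}
\label{lem:adm}
Consider an instance in $\cI(L,\kappa)$ and a policy of finite cost.
\begin{itemize}
\item[(a)] If the policy is order-based, then $c_k=\E[C_k]$ is admissible.
\item[(b)] For any policy, $c_k=8(1+\kappa^2)\E[C_k]$ is admissible.
\item[(c)] If $c$ is admissible, then $c_k\ge1$ for all $k$, and at most $t$ coflows on any port have $c_k\le t$. Moreover, for any port $\ell$ and any numbers $0\le f_k\le\mu_{\ell,k}$,
\begin{equation}
\sum_k f_kc_k\ge\frac12\Big(\sum_k f_k\Big)^2 .
\label{eq:par}
\end{equation}
\end{itemize}
\end{lemma}

\begin{proof}
For (a), take expectations in \eqref{eq:order} for the $\preceq_\ell$-last coflow with $c_k\le t$.

For (b), suppose that $c_k\le t$. Then $\PP(C_k>t/2)\le 1/(4(1+\kappa^2))$ by Markov's inequality. Since $\E[P_{\ell,k}^2]\le(1+\kappa^2)\mu_{\ell,k}^2$, the Cauchy--Schwarz inequality gives $\E[P_{\ell,k}\mathbf 1\{C_k>t/2\}]\le\mu_{\ell,k}/2$. Now take expectations in $\sum_kP_{\ell,k}\mathbf 1\{C_k\le t/2\}\le t/2$.

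For (c), the first two claims follow from $\mu_{min}=1$. Admissibility gives $c_k\ge\sum_{i:\,c_i\le c_k}f_i$. Multiplying by $f_k$ and summing yields \eqref{eq:par}.
\end{proof}

We also use the second-moment argument behind \eqref{eq:BP}. If $J_\ell$ is a set of coflows using $\ell$, for each port $\ell$, then
\begin{equation}
\E\Big[\max_\ell\sum_{i\in J_\ell}P_{\ell,i}\Big]\le\max_\ell\sum_{i\in J_\ell}\mu_{\ell,i}+\kappa\Big(\sum_\ell|J_\ell|\Big)^{1/2}.
\label{eq:second}
\end{equation}
Indeed, the centered sums $Y_\ell$ satisfy $\E[Y_\ell^2]\le\kappa^2|J_\ell|$, and $\E[\max_\ell Y_\ell]\le(\sum_\ell\E[Y_\ell^2])^{1/2}$.

\subsection{A family of primal-dual algorithms}

Suppose that every nonempty $A\subseteq\cC$ is assigned a nonzero vector $v(A)\in\mathbb R_{\ge0}^A$. Algorithm~\ref{alg} builds an order from the last position to the first.

\begin{algorithm}
\caption{Priority order defined by the vectors $v(A)$}
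\label{alg}
\begin{algorithmic}[1]
\State $A\gets\cC$ and $\bar w\gets w$
\For{$u=n,\dots,1$}
\State choose $k^*\in A$ minimizing $\bar w_k/v_k(A)$ among the $k$ with $v_k(A)>0$
\State $y_u\gets\bar w_{k^*}/v_{k^*}(A)$
\State $\bar w_k\gets\bar w_k-y_uv_k(A)$ for all $k\in A$
\State $\pi(u)\gets k^*$ and $A\gets A\setminus\{k^*\}$
\EndFor
\end{algorithmic}
\end{algorithm}

For a given $A$, let $D=\max_\ell\sum_{k\in A}\mu_{\ell,k}$, and let $b$ be a port attaining the maximum. The choice $v_k(A)=\mu_{b,k}$ is the algorithm of Mastrolilli et al.~\cite{MQSSU10} that \Sin{} uses. From now on, \Sin{} means this order, computed from expected processing times. The next lemma is the standard local-ratio argument~\cite{BE85}.

\begin{lemma}
\label{lem:local}
Suppose that $c\in\mathbb R_{>0}^{\cC}$ and $R>0$ satisfy
\begin{equation}
\sum_{k\in A}v_k(A)\,U_k(A)\le R\sum_{k\in A}v_k(A)\,c_k\qquad\text{for all nonempty }A\subseteq\cC .
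\label{eq:local}
\end{equation}
Then the order $\pi$ of Algorithm~\ref{alg} has $\cost(\pi)\le2R\sum_kw_kc_k$.
\end{lemma}

\begin{proof}
Let $A^u=\{\pi(1),\dots,\pi(u)\}$. The residual weights stay nonnegative, and that of a coflow is zero when it is removed. So $y_u\ge0$ and $w_k=\sum_{u:\,k\in A^u}y_uv_k(A^u)$. By \eqref{eq:greedy} and monotonicity, the expected completion time of $k$ under $\pi$ is at most $2U_k(A^u)$ whenever $k\in A^u$. Therefore
\[
\cost(\pi)\le2\sum_uy_u\sum_{k\in A^u}v_k(A^u)U_k(A^u)\le2R\sum_uy_u\sum_{k\in A^u}v_k(A^u)c_k=2R\sum_kw_kc_k .\qedhere
\]
\end{proof}

\subsection{The width-aware priority policy}
\label{subsec:width}

Fix a parameter $\rho\ge1$, and add unused ports if necessary so that there are exactly $L$. For a nonempty $A\subseteq\cC$, let $A_\ell$ be the set of coflows of $A$ that use port $\ell$, and put
\[
m_\ell=|A_\ell|,\qquad m=\Big(\frac1L\sum_\ell m_\ell^2\Big)^{1/2},\qquad a_k=\frac{|S_k|}{L}.
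\]
Thus $m$ is an average congestion and $a_k$ is the relative width of coflow $k$. Call $k\in A$ \emph{narrow} if $m>\sqrt\rho$ and $a_k<m/\rho^2$, and \emph{wide} otherwise. Let
\begin{equation}
h_k=\begin{cases}\rho\,a_k&\text{if $k$ is narrow,}\\ m/\rho&\text{if $k$ is wide,}\end{cases}
\label{eq:h}
\end{equation}
and define
\begin{equation}
Z=\sum_{k\in A}(a_k+h_k),\qquad g_k=\frac Z\rho\cdot\frac{\mu_{b,k}}D,\qquad v_k(A)=a_k+h_k+g_k .
\label{eq:v}
\end{equation}
The \emph{width-aware order} is the output of Algorithm~\ref{alg} for these vectors. It depends on the distributions only through the means, and it takes $O(n^2L)$ arithmetic operations and square roots to compute.

The term $g_k$ is the vector of \Sin{}, scaled to a small share of the total. The other two terms charge every coflow, including those that avoid the bottleneck port, for the delay that an unexpectedly large flow would cause.

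\section{Bounds against order-based policies}
\label{sec:bounds}

\subsection{Distribution-independent upper bound}

\begin{theorem}[Upper bound]
\label{thm:upper}
For every $\rho\ge1$ and every instance in $\cI(L,\kappa)$, the width-aware order $\pi$ satisfies
\[
\cost(\pi)\le 82\,\max\big\{\rho,\ K^2/\rho^{5/2}\big\}\,C^{OPT}.
\]
In particular, $\rho=\max\{1,K^{4/7}\}$ gives the ratio $82\max\{1,K^{4/7}\}$. The choice $\rho=L^{2/7}$, which needs no knowledge of $\kappa$, gives $82\max\{1,\kappa^2\}L^{2/7}$.
\end{theorem}

\begin{proof}
See Appendix~\ref{app:upper}.
\end{proof}

The proof of \eqref{eq:BP} compares the algorithm with a linear program that sees only the means. Our proof also charges the delays of the algorithm to the tail probabilities $\PP(C_k>t)$ of the competing policy.

\subsection{Matching lower bound}
\label{subsec:lower}

All our examples consist of \emph{links}. A link is a pair of unit-capacity ports, one ingress and one egress, and different links share no port. Each flow lies on a link, and a coflow has at most one flow per link. All sizes are positive. Under a priority order, each link then serves its flows one after another in that order, so the policy is order-based.

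For $0<\kappa\le1$ and an integer $s\ge3$, let $\xi_s$ be the distribution with values
\[
1+\kappa\sqrt{s-1}\ \text{ with probability }\frac1s,\qquad 1-\frac{\kappa}{\sqrt{s-1}}\ \text{ with probability }1-\frac1s .
\]
Its mean is $1$ and its variance is $\kappa^2$, whatever $s$ is. A flow is \emph{large} if it takes the first value. We use three facts.
\begin{itemize}
\item[(F1)] The small value lies in $(0,1)$ and the large value in $[\kappa\sqrt s,\,1+\kappa\sqrt s]$. In particular, the large value lies in $[T,2T]$ if $T\ge2$ and $T^2\le\kappa^2s\le2T^2$.
\item[(F2)] Among $z\le s$ independent flows of law $\xi_s$, at least one is large with probability between $z/(2s)$ and $z/s$.
\item[(F3)] A flow of law $\xi_3$ has size at most $3$. We call such a flow \emph{safe}.
\end{itemize}
The lower bound in (F2) follows from $1-e^{-x}\ge x/2$ on $[0,1]$.

\begin{theorem}[Lower bound]
\label{thm:lower}
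Let $0<\kappa\le1$. For every moment-based rule, there is an instance in $\cI(L,\kappa)$ on which its cost is at least $\frac1{180}K^{4/7}\,C^{OPT}$. Every flow of this instance has mean $1$ and variance $\kappa^2$.
\end{theorem}

\begin{proof}
Let $d=\lfloor(K^2/4)^{1/7}\rfloor$. If $d<2$, then $K^{4/7}<6$ and an instance with one flow suffices. So assume $d\ge2$, and let $s=\lceil d^4/\kappa^2\rceil$, so that $d^4\le\kappa^2s\le2d^4$.

\emph{The instances.} Take $d^3$ disjoint groups of $s$ links. They use $2d^3s\le4d^7/\kappa^2\le L$ ports. There are two kinds of coflows.
\begin{itemize}
\item Each group has one \emph{local} coflow, of weight $1$, with a flow on each link of the group.
\item There are $d$ \emph{global} coflows, of weight $d$, each with a flow on every link.
\end{itemize}
The distributions are assigned in one of two ways.
\begin{itemize}
\item Type I: the flows of one global coflow $i$ have law $\xi_s$, and all other flows are safe. A large flow of $i$ has size in $[d^2,2d^2]$.
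\item Type II: the flows of a set $Q$ of $d^2$ local coflows have law $\xi_{sd^2}$, and all other flows are safe. A large flow of $Q$ has size in $[d^3,2d^3]$.
\end{itemize}
A moment-based rule receives the same input for all these instances.

\emph{The optimum is at most $13d^3$.} In Type I, serve the local coflows, then the global coflows other than $i$, then $i$. Each link carries $d$ safe flows, so the cost is at most
\[
d^3\cdot3+d^2\cdot3d+d\cdot2d^2=8d^3 .
\]
In Type II, serve the local coflows outside $Q$, then the global coflows, then $Q$. A coflow of $Q$ waits for $d$ safe flows on each link, and it has a large flow with probability at most $1/d^2$. Its expected completion time is thus at most $3d+1+2d$. The cost is at most
\[
d^3\cdot3+d^2\cdot3(d+1)+d^2(5d+1)\le13d^3 .
\]

\emph{Every order costs at least $d^5/4$ on average.} Fix an order. Of the $d^4$ pairs formed by a global and a local coflow, let $y$ be the number in which the global coflow comes first.

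Consider Type I with $i$ uniformly random. On average, $y/d$ local coflows come after $i$. Each waits for $s$ flows of $i$, so by (F2) its expected completion time is at least $d^2/2$. The average cost is at least $dy/2$.

Consider Type II with $Q$ uniformly random. A global coflow that comes after $z$ coflows of $Q$ waits for $zs\le sd^2$ flows of law $\xi_{sd^2}$. By (F2) it contributes at least $d\cdot d^3\cdot z/(2d^2)=d^2z/2$ to the cost. Each local coflow is in $Q$ with probability $1/d$, so the sum of $z$ over the global coflows has mean $(d^4-y)/d$. The average cost is at least $d(d^4-y)/2$.

Choosing each type with probability $1/2$ gives average cost at least $d^5/4$, whatever $y$ is. As in Yao's principle~\cite{Y77}, the same holds for a random order, so the rule costs at least $d^5/4$ on one of the instances. Its ratio there is at least $d^2/52$. Finally, $d\ge\frac23(K^2/4)^{1/7}$ gives $d^2/52\ge K^{4/7}/180$.
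\end{proof}

\begin{remark}
For $1<\kappa\le L^{1/5}/7$, the same bound holds for rules that see the means and $\kappa$ but not the individual variances. Replace the safe flows by flows of constant size $1$. In this range $d\ge2\kappa$, so $s\ge16\kappa^2$ and $\kappa^2s\le2d^4$. Then (F1) remains true for $\xi_s$ and $\xi_{sd^2}$, and the proof is unchanged.
\end{remark}

The improvement over $\sqrt L$ uses the fact that a coflow puts a mean load of at least $\mu_{min}$ on each port it uses. It disappears if only the coefficients of variation are bounded.

\begin{proposition}
\label{prop:cv}
Let $L\ge12$ and $0<\eta\le1$. Every moment-based rule has cost at least $\frac1{72}\eta\sqrt L\,C^{OPT}$ on some instance with at most $L$ ports, unit weights, and $\sigma_{\ell,k}\le\eta\mu_{\ell,k}$ for all $\ell,k$.
\end{proposition}

\begin{proof}
Let $s=\lfloor L/4\rfloor\ge L/5$, and define $\xi_s$ and $\xi_3$ with $\eta$ in place of $\kappa$. Take two teams of $s$ coflows. Each coflow owns one link and has a \emph{main} flow there. It also has a flow of constant size $1/s$ on each link owned by the other team. The main flows of one uniformly chosen team have law $\xi_s$, and those of the other team are safe.

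If the safe team goes first, its coflows finish by time $3$, and every other coflow finishes by time $4$ plus the size of its main flow. Hence $C^{OPT}\le8s$. Now fix any order, and let $z_k$ be the number of coflows of the opposite team that precede $k$, so that $\sum_kz_k=s^2$. When the team of $k$ is safe, (F1) and (F2) give $\E[C_k]\ge\eta\sqrt s\,z_k/(2s)$. The average cost is therefore at least $\eta s^{3/2}/4$, and the ratio is at least $\eta\sqrt s/32$ on one of the two instances.
\end{proof}

\subsection{Tight bounds for Sincronia}

The first bound of the next theorem is \eqref{eq:BP}. We include its short proof because the second follows in the same way.

\begin{theorem}
\label{thm:sin}
On $\cI(L,\kappa)$, the cost of \Sin{} is at most $4(1+K)C^{OPT}$ and at most $32(1+\kappa^2)(1+K)C^*$. If $L\ge8$ and $\kappa\le1$, it is at least $\frac1{16}K\,C^{OPT}$ on an instance in $\cI(L,\kappa)$ with two coflows.
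\end{theorem}

\begin{proof}
Since $|A_\ell|\le D$ and $D\ge1$, \eqref{eq:second} gives $U_k(A)\le(1+K)D$. Also, $\sum_{k\in A}\mu_{b,k}c_k\ge D^2/2$ for admissible $c$, by \eqref{eq:par}. So \eqref{eq:local} holds with $R=2(1+K)$, and Lemmas~\ref{lem:adm} and~\ref{lem:local} give both upper bounds.

For the lower bound, let $s=\lfloor L/2\rfloor-1\ge\max\{3,L/4\}$ and take links $0,\dots,s$. Coflow $1$ has weight $1/(2+\kappa\sqrt s)$ and a flow of law $\xi_s$ on each of the links $1,\dots,s$. Coflow $2$ has weight $1$, a flow of constant size $1$ on each of these links, and a flow of constant size $3$ on link $0$. Serving coflow $2$ first costs at most $3+1=4$. However, the bottleneck is link $0$, which only coflow $2$ uses, so \Sin{} puts coflow $2$ last. By (F1) and (F2), this costs at least $\kappa\sqrt s/2\ge K/4$.
\end{proof}

\begin{remark}
If the $p$th absolute central moments are at most $\kappa^p$, with $p>1$, the bound of~\cite{BP25} is $4(1+\kappa L^{1/p})$. Section~4.2 of that paper leaves open whether the exponent $1/p$ is attained. For $\kappa\le1$ it is, even by the approximation ratio itself. In the example above, put $T=\kappa(s/2)^{1/p}$. Give coflow $1$ weight $1/(2+T)$ and flow sizes distributed as $1+T(B-1/s)$, where $B$ is Bernoulli with mean $1/s$. The $p$th absolute central moment is at most $2T^p/s=\kappa^p$, and the large value lies in $[T,1+T]$. The ratio is at least $T/8\ge\kappa L^{1/p}/64$.
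\end{remark}

On dense instances \Sin{} is much better than \eqref{eq:BP} indicates.

\begin{theorem}
\label{thm:dense}
On dense instances in $\cI(L,\kappa)$, the cost of \Sin{} is at most $4(1+\sqrt{2K})\,C^{OPT}$. If $\kappa\le1$, every moment-based rule has cost at least $\frac1{90}\sqrt K\,C^{OPT}$ on some dense instance in $\cI(L,\kappa)$.
\end{theorem}

\begin{proof}
Fix an order-based policy of finite cost and a nonempty set $A$. Let $c_k=\E[C_k]$ and $\Gamma=\sum_{k\in A}\mu_{b,k}c_k$. Then $\Gamma\ge D^2/2$, and density gives $\Gamma\ge\sum_{k\in A}c_k$. Put $\rho=\sqrt{2K}$ and $j=\lfloor D/\rho\rfloor$.

On each port $\ell$, set aside the last $j$ coflows of $A$ in the order $\preceq_\ell$, or all of them if there are fewer. Let $H_\ell$ be the total processing time on $\ell$ of the remaining ones. If any remain, \eqref{eq:order} shows that $H_\ell\le C_k$ for each of the last $j+1$ coflows of $A$ on $\ell$. Hence $\max_\ell H_\ell\le\sum_{k\in A}C_k/(j+1)$. Applying \eqref{eq:second} to the coflows set aside, and using $\sqrt j\le j$, we get
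\[
U_k(A)\le\frac{\Gamma}{j+1}+D+K\sqrt j\le\frac{\rho\Gamma}D+\Big(1+\frac K\rho\Big)D .
\]
Since $\sum_{k\in A}\mu_{b,k}=D$, \eqref{eq:local} holds with $R=\rho+2+2K/\rho=2(1+\sqrt{2K})$. Lemma~\ref{lem:local} gives the upper bound.

For the lower bound, let $d=\lfloor(K^2/4)^{1/4}\rfloor$; as before we may assume $d\ge2$. Take $s=\lceil d^4/\kappa^2\rceil\le L/2$ links and $d$ coflows of weight $1$, each with a flow on every link. The flows of one uniformly chosen coflow have law $\xi_s$, and all others are safe. Serving that coflow last costs at most $3d^2+2d^2$. In any fixed order, $(d-1)/2$ coflows follow it on average, and each has expected completion time at least $d^2/2$. The average cost is at least $d^3/8$, so the ratio is at least $d/40\ge\sqrt K/90$ on one of the instances.
\end{proof}

\section{Bounds against unrestricted policies}
\label{sec:all}

We now compare priority orders with arbitrary policies. On links, round-robin is the policy that shares each link equally among its unfinished flows. The lower bound below applies even to orders chosen with full knowledge of the distributions.

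\begin{theorem}
\label{thm:all}
\begin{itemize}
\item[(a)] Let $\rho=\max\{1,K^{2/3}\}$. Replace \eqref{eq:h} by $h_k=m/\rho$ for all $k\in A$ if $m\le\rho$, and by $h_k=0$ for all $k\in A$ otherwise. On $\cI(L,\kappa)$, the order defined by \eqref{eq:v} then has cost at most $576(1+\kappa^2)(\rho+\kappa^2)\,C^*$.
\item[(b)] If $\kappa\le1$, there is an instance in $\cI(L,\kappa)$, with unit weights and identically distributed flow sizes, on which every order-based policy and every priority order costs at least $\frac1{40}K^{2/3}$ times as much as round-robin.
\end{itemize}
\end{theorem}

\begin{proof}
Part (a) is proved in Appendix~\ref{app:all}. For (b), let $d=\lfloor(K^2/4)^{1/3}\rfloor$; again we may assume $d\ge2$. Take $s=\lceil d^3/\kappa^2\rceil\le L/2$ links and $d$ coflows, each with a flow of law $\xi_{sd}$ on every link. Large flows have size in $[d^2,2d^2]$.

Fix an order-based policy. Let $z_k\le sd$ be the number of pairs $(\ell,i)$ with $\ell$ an ingress port and $i\preceq_\ell k$. By \eqref{eq:order} and (F2), $\E[C_k]\ge d^2z_k/(2sd)$. Since $\sum_kz_k\ge sd^2/2$, the cost is at least $d^3/4$.

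Under round-robin, the flow of $k$ through port $\ell$ finishes at time $\sum_i\min\{P_{\ell,i},P_{\ell,k}\}$. Each term is at most $2d^2$, and it is at most $1$ unless both flows are large. Summing these exceptions over all links gives
\[
\E[C_k]\le d+2d^2s\Big(\frac1{sd}+\frac{d-1}{(sd)^2}\Big)\le4d .
\]
So round-robin costs at most $4d^2$, and the ratio is at least $d/16\ge K^{2/3}/40$.
\end{proof}

\section{Concluding remarks}
\label{sec:conclusion}

For independent flow sizes and bounded $\sigma_{max}/\mu_{min}$, the $O(\sqrt L)$ guarantee of~\cite{BP25} can be improved to $O(L^{2/7})$ using the same information, and no further. Knowing the variances in addition to the means does not change the exponent.

These are worst-case growth rates. We have not optimized the constants or tested the width-aware order on traces. The bound of Theorem~\ref{thm:upper} is below \eqref{eq:BP} only for very large $K$, whereas that of Theorem~\ref{thm:dense} is below it as soon as $K>2$.

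Three questions remain open. The first is the optimal exponent under a bound on the $p$th moments, for $p\ne2$. The second is the optimal exponent for unit weights, which lies between $1/4$ and $2/7$ by Theorem~\ref{thm:upper} and the proof of Theorem~\ref{thm:dense}. The third is whether the upper bounds extend to release dates.

\appendix

\section{Proof of Theorem~\ref{thm:upper}}
\label{app:upper}

Fix a nonempty set $A$ and use the notation of Section~\ref{subsec:width}. Sums over coflows range over $A$ unless stated otherwise. For an admissible vector $c$, put
\[
\Gamma=\sum_kv_k(A)c_k,\qquad\tau=\rho\Gamma/Z .
\]
We need two lemmas.

\begin{lemma}
\label{lem:gamma}
For any nonnegative numbers $h_k$ in \eqref{eq:v},
\begin{equation}
\sum_ka_k=\frac1L\sum_\ell m_\ell\le m,\qquad m^2\le2\Gamma,\qquad Z\le\Gamma,\qquad ZD\le2\rho\Gamma .
\label{eq:basic}
\end{equation}
For the choice \eqref{eq:h}, we also have $h_k\le m/\rho$ for all $k$, and
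\begin{equation}
Zm\le3\sqrt\rho\,\Gamma,\qquad\text{that is,}\qquad m/\tau\le3/\sqrt\rho .
\label{eq:Zm}
\end{equation}
\end{lemma}

\begin{proof}
The first claim follows from double counting and the Cauchy--Schwarz inequality. By \eqref{eq:par},
\[
\Gamma\ge\sum_ka_kc_k=\frac1L\sum_\ell\sum_{k\in A_\ell}c_k\ge\frac{m^2}2,
\qquad
\Gamma\ge\sum_kg_kc_k\ge\frac Z{\rho D}\cdot\frac{D^2}2 .
\]
Since $c_k\ge1$, we also have $Z\le\Gamma$. This proves \eqref{eq:basic}.

The bound $h_k\le m/\rho$ is immediate from the definition of narrow coflows. If $m\le\sqrt\rho$, then \eqref{eq:Zm} follows from $Z\le\Gamma$. Otherwise $h_k\le\rho a_k$ for all $k$, so $f_k=(a_k+h_k)/(2\rho a_k)$ lies in $[0,1]$. By \eqref{eq:par} and convexity,
\[
\Gamma\ge\frac{2\rho}L\sum_\ell\sum_{k\in A_\ell}f_kc_k\ge\frac\rho L\sum_\ell\Big(\sum_{k\in A_\ell}f_k\Big)^2\ge\rho\Big(\sum_ka_kf_k\Big)^2=\frac{Z^2}{4\rho}.
\]
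Together with $m^2\le2\Gamma$, this gives $Z^2m^2\le8\rho\Gamma^2$.
\end{proof}

The second lemma says that the union bound is nearly exact for rare independent events. The same observation is used for exceptionally large jobs in stochastic load balancing~\cite{KRT00}.

\begin{lemma}
\label{lem:rare}
Consider any policy, a coflow $i$ and a number $t\ge2\E[C_i]$. For each port $\ell$ in some set $S$, let $E_\ell$ be an event that is determined by the sizes of the flows through $\ell$ and that implies $C_i>t$. Then $\sum_{\ell\in S}\PP(E_\ell)\le4\,\PP(C_i>t)$.
\end{lemma}

\begin{proof}
By Markov's inequality, $\beta=\PP(C_i>t)\le1/2$. Distinct ingress ports carry disjoint sets of flows, so their events are independent. Taking the product and the sum over the ingress ports of $S$,
\[
1-\beta\le\prod\big(1-\PP(E_\ell)\big)\le\exp\Big(-\sum\PP(E_\ell)\Big).
\]
This sum is therefore at most $-\ln(1-\beta)\le2\beta$. The same holds for the egress ports.
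\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Fix an order-based policy of finite cost, with completion times $C_k$, and let $c_k=\E[C_k]$. Let $\gamma=\max\{1,K^2/\rho^{7/2}\}$, so that $K^2\le\gamma\rho^{7/2}$ and $K\le\gamma\rho^{7/4}$. By Lemma~\ref{lem:local}, it suffices to prove
\begin{equation}
\sum_kv_k(A)U_k(A)\le41\gamma\rho\Gamma .
\label{eq:goal}
\end{equation}
Let $N$ and $W$ be the sets of narrow and wide coflows. By subadditivity, the left side is at most
\[
\sum_kg_kU_k(A)+\sum_k(a_k+h_k)U_k(N)+\sum_ka_kU_k(W)+\sum_kh_kU_k(W).
\]
We bound the four sums in turn.

\medskip\noindent\emph{Step 1: the bottleneck term.}
By \eqref{eq:second} and \eqref{eq:basic},
\begin{equation}
U_k(A)\le D+K\sqrt m .
\label{eq:crude}
\end{equation}
We have $\sum_kg_k=Z/\rho$, and Lemma~\ref{lem:gamma} gives $Z\sqrt m=\sqrt{Z\cdot Zm}\le\sqrt3\,\rho^{1/4}\Gamma$. Hence
\[
\sum_kg_kU_k(A)\le2\Gamma+\sqrt3\,K\rho^{-3/4}\Gamma\le4\gamma\rho\Gamma .
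\]

\medskip\noindent\emph{Step 2: delay caused by narrow coflows.}
We may assume $N\ne\emptyset$, so that $m>\sqrt\rho$. Let $n_k$ be the number of pairs $(\ell,i)$ with $\ell\in S_k$, $i\in N\cap A_\ell$ and $k\prec_\ell i$. On each port of $S_k$, the coflows $i\preceq_\ell k$ contribute at most $C_k$, by \eqref{eq:order}. Applying \eqref{eq:second} to the other narrow coflows gives
\[
U_k(N)\le c_k+D+\kappa\sqrt{n_k}.
\]
Taking expectations in \eqref{eq:order} shows that at most $c_i$ coflows precede $i$ on any port. Therefore
\[
\sum_kn_k\le\sum_{i\in N}|S_i|c_i=\frac L\rho\sum_{i\in N}h_ic_i\le\frac{L\Gamma}\rho .
\]
Since $a_k\le1$, $h_k\le m/\rho$ and $m\le m^2/\sqrt\rho$, Lemma~\ref{lem:gamma} also gives
\[
\sum_k(a_k+h_k)^2\le2m+\frac{2Zm}\rho\le\frac{10\,\Gamma}{\sqrt\rho}.
\]
By the Cauchy--Schwarz inequality,
\[
\sum_k(a_k+h_k)U_k(N)\le\Gamma+ZD+\sqrt{10}\,K\rho^{-3/4}\Gamma\le7\gamma\rho\Gamma .
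\]

\medskip\noindent\emph{Step 3: delay caused by wide coflows, with weights $a_k$.}
Let $x=\sum_{i\in W}c_i$. Since $h_i=m/\rho$ on $W$, we have $mx\le\rho\Gamma$. Since $P_{\ell,i}\le C_i$, we have $U_k(W)\le x$. Thus
\begin{equation}
\sum_ka_kU_k(W)\le mx\le\rho\Gamma .
\label{eq:step3}
\end{equation}

\medskip\noindent\emph{Step 4: delay caused by wide coflows, with weights $h_k$.}
Define
\[
p_\ell(t)=\PP\Big(\sum_{i\in W}P_{\ell,i}>D+3t\Big),\qquad t_k=\max\{\tau,\rho c_k\}.
\]
Integrating the tail, with a union bound above $t_k$, gives
\[
U_k(W)\le D+3t_k+3\int_{t_k}^\infty\sum_{\ell\in S_k}p_\ell(t)\,dt .
\]
We have $\sum_kh_k(D+3t_k)\le ZD+3Z\tau+3\rho\Gamma\le8\rho\Gamma$. By Lemma~\ref{lem:adm}(c), at most $\min\{m_\ell,t/\rho\}$ coflows $k\in A_\ell$ have $t_k\le t$. As $h_k\le m/\rho$, it follows that
\begin{equation}
\sum_kh_kU_k(W)\le8\rho\Gamma+3I,\qquad I=\frac m\rho\int_\tau^\infty\Phi(t)\,dt,\qquad \Phi(t)=\sum_\ell\min\Big\{m_\ell,\frac t\rho\Big\}p_\ell(t).
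\label{eq:I}
\end{equation}
Call a coflow $i$ \emph{late} at level $t$ if $2c_i>t$, and let $\lambda_\ell(t)$ be the number of late coflows in $A_\ell$. Then
\begin{equation}
\int_0^\infty\sum_\ell\lambda_\ell(t)\,dt=2\sum_i|S_i|c_i\le2L\Gamma .
\label{eq:late}
\end{equation}

Fix $t\ge\tau$. On port $\ell$, list the wide coflows that are not late in the order $\preceq_\ell$. Set aside the last $j_\ell=\lfloor m_\ell/\rho\rfloor$ of them, or all of them if there are fewer. Let $H_\ell$ be the total processing time on $\ell$ of the rest of the list. The late wide coflows and those set aside have total mean at most $D$ and total variance at most $\kappa^2(\lambda_\ell(t)+m_\ell/\rho)$. By Chebyshev's inequality,
\begin{equation}
p_\ell(t)\le\PP(H_\ell>t)+\frac{\kappa^2}{4t^2}\Big(\lambda_\ell(t)+\frac{m_\ell}\rho\Big).
\label{eq:p}
\end{equation}
If the list has at most $j_\ell$ members, then $H_\ell=0$. Otherwise, by \eqref{eq:order}, the event $H_\ell>t$ implies $C_i>t$ for each of the last $j_\ell+1\ge m_\ell/\rho$ members $i$ of the list. The lists do not depend on the realized sizes. For each wide coflow $i$ that is not late, apply Lemma~\ref{lem:rare} to the ports on which $i$ is one of these last members. Summing over $i$ gives
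\[
\sum_\ell\frac{m_\ell}\rho\,\PP(H_\ell>t)\le4\sum_{i\in W}\PP(C_i>t).
\]
Now substitute \eqref{eq:p} into $\Phi(t)$. Bound the minimum by $t/\rho$ in the term containing $\lambda_\ell(t)$, and by $m_\ell$ in the other two. This yields
\[
\Phi(t)\le4\rho\sum_{i\in W}\PP(C_i>t)+\frac{\kappa^2}{4\rho t}\sum_\ell\lambda_\ell(t)+\frac{K^2m^2}{4\rho t^2}.
\]
Integrate over $t\ge\tau$, using \eqref{eq:late} and $m^2\le2\Gamma$, and then apply \eqref{eq:step3} and \eqref{eq:Zm}:
\[
I\le4mx+\frac m\rho\cdot\frac{K^2\Gamma}{\rho\tau}\le4\rho\Gamma+\frac{3K^2}{\rho^{5/2}}\Gamma\le7\gamma\rho\Gamma .
\]
So the fourth sum is at most $29\gamma\rho\Gamma$. As $4+7+1+29=41$, this proves \eqref{eq:goal}.
\end{proof}

\section{Proof of Theorem~\ref{thm:all}(a)}
\label{app:all}

\begin{proof}
Fix any policy of finite cost and let $c_k=8(1+\kappa^2)\E[C_k]$, which is admissible by Lemma~\ref{lem:adm}(b). Fix a nonempty set $A$, and define $\Gamma$ and $\tau$ as in Appendix~\ref{app:upper}. By Lemma~\ref{lem:local}, it suffices to prove
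\[
\sum_kv_k(A)U_k(A)\le(36\rho+3\kappa^2)\Gamma .
\]
Inequalities \eqref{eq:basic} and \eqref{eq:crude} still hold, so $\tau\ge\rho$. Recall also that $K^2\le\rho^3$.

Suppose first that $m>\rho$. Then $Z\le m$ and $\sum_kv_k(A)\le2Z$. By \eqref{eq:crude},
\[
\sum_kv_k(A)U_k(A)\le2ZD+2Km^{3/2}\le4\rho\Gamma+2\rho m^2\le8\rho\Gamma .
\]

Suppose now that $m\le\rho$, and put $W=A$. By \eqref{eq:crude},
\[
\sum_kg_kU_k(A)\le2\Gamma+ZK\sqrt m/\rho\le3\rho\Gamma .
\]
The derivations of \eqref{eq:step3}, \eqref{eq:I} and \eqref{eq:late} used only that $c$ is admissible, that $c_i\ge\E[C_i]$, and that $h_k\le m/\rho$ with equality on $W$. They therefore remain valid, and it remains to bound $I$ without \eqref{eq:order}.

Let $X_{\ell,i}=P_{\ell,i}-\mu_{\ell,i}$ and $\varepsilon_\ell=\kappa^2m_\ell/t^2$. We claim that
\begin{equation}
p_\ell(t)\le\varepsilon_\ell\qquad\text{and}\qquad p_\ell(t)\le\sum_{i\in A_\ell}\PP(X_{\ell,i}>t)+\varepsilon_\ell^2 .
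\label{eq:HJ}
\end{equation}
The first bound is Chebyshev's inequality. The second is the argument of Hoffmann-J{\o}rgensen~\cite{HJ74}. Suppose that $\sum_iX_{\ell,i}>3t$ and that no term exceeds $t$. At the first index where the partial sum exceeds $t$, it is at most $2t$, so the later terms add up to more than $t$. By Kolmogorov's maximal inequality, such an index exists with probability at most $\varepsilon_\ell$. The event that it takes a given value is independent of the later terms, whose sum exceeds $t$ with probability at most $\varepsilon_\ell$. This proves \eqref{eq:HJ}.

For $t>\rho^2$, the first bound gives $\Phi(t)\le K^2m^2/t^2$. For $t\le\rho^2$, we use the second. If $i$ is late, then $\PP(X_{\ell,i}>t)\le\kappa^2/t^2$. If it is not, Lemma~\ref{lem:rare} gives $\sum_{\ell\in S_i}\PP(X_{\ell,i}>t)\le4\PP(C_i>t)$, because $X_{\ell,i}\le C_i$. Since $\min\{m_\ell,t/\rho\}\le t/\rho\le\rho$, we obtain
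\[
\Phi(t)\le4\rho\sum_i\PP(C_i>t)+\frac{\kappa^2}{\rho t}\sum_\ell\lambda_\ell(t)+\frac{\kappa^2K^2m^2}{\rho t^3}\qquad(t\le\rho^2).
\]
Integrating over both ranges, and using $m\le\rho\le\tau$, $m^2\le2\Gamma$, \eqref{eq:step3} and \eqref{eq:late},
\[
I\le4mx+\frac{2K^2\Gamma}{\rho\tau}+\frac{\kappa^2K^2m^2}{2\rho\tau^2}+\frac{K^2m^2}{\rho^2}\le(4\rho+2\rho+\kappa^2+2\rho)\Gamma .
\]
Altogether,
\[
\sum_kv_k(A)U_k(A)\le3\rho\Gamma+\rho\Gamma+8\rho\Gamma+3I\le(36\rho+3\kappa^2)\Gamma .\qedhere
\]
\end{proof}

\end{document}
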